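# A short convergence proof for a nonstationary preconditioned iterative method for linear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donatelli and Hanke have shown that their nonstationary preconditioned iteration for solvable linear equations in Hilbert space converges for exact data and is a regularization method for noisy data, provided that the operator used for preconditioning approximates the given bounded operator with a relative error below one half. We give a short, self-contained proof of both statements under the original assumptions. They are read off from one elementary error estimate, which holds for every iterate and every noise level. The proof needs neither a Cauchy sequence argument nor the continuous dependence of the iterates on the data.

## 1 Introduction

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between Hilbert spaces, whose range need not be closed, and suppose that the equation

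$$Tx=y \tag{1.1}$$

is solvable. Donatelli and Hanke [4] have proposed to treat (1.1) by iterated Tikhonov regularization, with $T$ replaced in the correction steps by an operator $C$ that is easier to handle. Under the closeness assumption (2.2) below, their main result says that the method recovers the solution nearest to the initial guess. For exact data this solution is the limit of the iterates [4, Thm. 4], and for noisy data it is the limit of the final iterates as the noise level goes to zero [4, Thm. 5].

Their analysis follows a pattern that goes back to Hanke, Neubauer, and Scherzer [7] and to Hanke [6]. Once the error is known to decrease, three more steps are taken. The iterates for exact data are shown to form a Cauchy sequence, by comparing any two of them with an intermediate iterate of minimal residual. Next, each iterate has to depend continuously on the data, which here involves the implicitly defined regularization parameters. Finally, these facts are combined by distinguishing between bounded and unbounded sequences of stopping indices. The last two steps are not carried out in [4], where the reader is referred to [6]. The route through exact data and stability is still the customary one for related methods, cf., e.g., [1, 5]. In the special case $C=T$ the convergence for exact data can also be taken from the classical theory of iterated Tikhonov regularization, compare [2, Thm. 3.5], but that theory does not cover $C\ne T$.

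We replace all three steps by one inequality (Proposition 4), which bounds the error in terms of the residual and the noise level. To obtain it we approximate the initial error by an element $C^*v$, update $v$ along with the iterates, and observe that $v$ can only grow substantially if the error decreases accordingly.

This device is borrowed from greedy approximation. There DeVore and Temlyakov [3] and Temlyakov [10] use that the squared error, multiplied by a power of a running coefficient bound, is nonincreasing. The closest argument known to us is the proof of [11, Thm. 2.1], which also starts from an approximate representation. Within regularization theory, Rieder [9] has followed the growth of source elements along inexact Newton iterations to derive convergence rates, and approximating by elements of the range of the adjoint is the idea behind approximate source conditions, cf. Hofmann [8]. Our contribution is to show that these ideas yield both theorems of [4] at once, without any source condition.

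In Section 2 we state the assumptions and the algorithm, and verify that the algorithm is well defined. Section 3 contains the convergence proof, and Section 4 a brief summary. Propositions 1 and 2 are essentially those of [4]. We prove them again, the second by a shorter computation, so that only basic Hilbert space theory is taken for granted.

## 2 The nonstationary preconditioned iteration

We take the spaces to be real; in the complex case all inner products are to be replaced by their real parts. The available data $y^\delta\in\mathcal Y$ satisfy

$$\|y^\delta-y\|\le\delta \tag{2.1}$$

for some $\delta\ge0$. As in [4], the standing assumption is that $C:\mathcal X\to\mathcal Y$ is a linear operator with

$$\|(C-T)z\|\le\rho\,\|Tz\|,\qquad z\in\mathcal X, \tag{2.2}$$

for some $0<\rho<1/2$. In particular, $C$ is bounded and has the same null space as $T$.

We fix an initial guess $x_0\in\mathcal X$ and denote by $\hat x$ the solution of (1.1) closest to it. Then

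$$\hat x-x_0\in\mathcal N(T)^\perp=\mathcal N(C)^\perp=\overline{\mathcal R(C^*)}. \tag{2.3}$$

Apart from these facts, we need (2.2) only to compare errors with residuals.

**Proposition 1** *Assume (2.1) and (2.2). For $x\in\mathcal X$ let $e=\hat x-x$ and $r=y^\delta-Tx$. Then*

$$\|r-Ce\|\le\rho\|r\|+(1+\rho)\delta. \tag{2.4}$$

*Proof:* We have $r-Ce=(y^\delta-y)+(T-C)e$, and $\|(T-C)e\|\le\rho\|Te\|\le\rho(\|r\|+\delta)$. $\square$

The method of [4] reads as follows.

**Algorithm I** *Fix $\tau>(1+\rho)/(1-2\rho)$ and $0\le q<1$. For $n=0,1,2,\dots$ let $r_n=y^\delta-Tx_n$, and stop if $\|r_n\|\le\tau\delta$. Otherwise put*

$$w_n=(CC^*+\alpha_nI)^{-1}r_n,\qquad h_n=C^*w_n,\qquad x_{n+1}=x_n+h_n, \tag{2.5a}$$

*with $\alpha_n>0$ determined by*

$$\|r_n-Ch_n\|=q_n\|r_n\|,\qquad q_n=\max\bigl\{q,\;2\rho+(1+\rho)\delta/\|r_n\|\bigr\}. \tag{2.5b}$$

This includes the parameters $\tau=(1+2\rho)/(1-2\rho)$ and $q\in(2\rho,1)$ used in [4]. We write $e_n=\hat x-x_n$ for the errors and $n_\delta$ for the stopping index, with $n_\delta=\infty$ if the iteration does not stop.

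Whenever $\|r_n\|>\tau\delta$, the choice of the parameters and Proposition 1 give

$$q_n\le\bar q:=\max\{q,\;2\rho+(1+\rho)/\tau\}<1,\qquad \|r_n-Ce_n\|\le(q_n-\rho)\|r_n\|. \tag{2.6}$$

It follows in the usual way that $\alpha_n$ exists and is unique. Indeed, (2.5a) implies

$$r_n-Ch_n=\alpha_nw_n, \tag{2.7}$$

so that (2.5b) prescribes the value $q_n\|r_n\|$ for the function $\alpha\mapsto\|\alpha(CC^*+\alpha I)^{-1}r_n\|$. By the spectral theorem this function is continuous on $(0,\infty)$, tends to $\operatorname{dist}(r_n,\mathcal R(C))$ as $\alpha\to0$ and to $\|r_n\|$ as $\alpha\to\infty$, and is strictly increasing if these limits differ. By (2.6), the value $q_n\|r_n\|$ lies strictly between them.

## 3 Convergence analysis of the iteration

We begin with the effect of a single step.

**Proposition 2** *Assume (2.1) and (2.2). Then, for $0\le n<n_\delta$,*

$$\langle Ce_{n+1},w_n\rangle\ge\rho\|r_n\|\|w_n\|>0, \tag{3.1}$$

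*and*

$$\|e_n\|^2-\|e_{n+1}\|^2\ge\|h_n\|^2+2\rho\|r_n\|\|w_n\|. \tag{3.2}$$

*Proof:* Write $Ce_{n+1}=(r_n-Ch_n)-(r_n-Ce_n)$. By (2.7) and (2.5b), the first term is a positive multiple of $w_n$ and has norm $q_n\|r_n\|$. By (2.6), the second term has norm at most $(q_n-\rho)\|r_n\|$. Since $r_n$ and $w_n$ are nonzero, the Cauchy-Schwarz inequality gives (3.1). Now (3.2) follows from

$$\|e_n\|^2=\|e_{n+1}+C^*w_n\|^2=\|e_{n+1}\|^2+\|h_n\|^2+2\langle Ce_{n+1},w_n\rangle. \qquad\square$$

This settles the question of termination.

**Corollary 3** *Assume (2.1) and (2.2). If $\delta>0$, then $n_\delta<\infty$. If $\delta=0$ and $Tx_0\neq y$, then $n_\delta=\infty$ and $r_n\to0$.*

*Proof:* If $n_\delta=\infty$, then $\sum_n\|h_n\|^2\le\|e_0\|^2$ by (3.2), and hence (2.5b) and (2.6) give

$$(1-\bar q)\|r_n\|\le\|r_n\|-\|r_n-Ch_n\|\le\|Ch_n\|\longrightarrow0 .$$

For $\delta>0$ this contradicts $\|r_n\|>\tau\delta$. For $\delta=0$ it remains to note that $Ce_{n+1}\ne0$ after every step by (3.1), so that $r_{n+1}=Te_{n+1}\neq0$ and the iteration continues. $\square$

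The main task is to pass from small residuals to small errors. This is done by the following estimate.

**Proposition 4** *Assume (2.1) and (2.2), and let $\theta=\rho/(2+\rho)$. Then, for every $v\in\mathcal Y$ and every integer $n$ with $0\le n\le n_\delta$,*

$$\|e_n\|^2\le\|e_0-C^*v\|^2+\|e_0\|^{2-2\theta}\bigl(2\|v\|\|Ce_n\|\bigr)^{\theta}. \tag{3.3}$$

*Proof:* Let $d=\|e_0-C^*v\|$, and for $0\le k\le n$ put

$$a_k=\|e_k\|^2-d^2,\qquad v_k=v-\sum_{j<k}w_j .$$

By (2.5a), the vector $e_k-C^*v_k$ does not depend on $k$. Therefore $d^2=\|e_k-C^*v_k\|^2\ge\|e_k\|^2-2\langle Ce_k,v_k\rangle$, and so

$$a_k\le2\|v_k\|\|Ce_k\|. \tag{3.4}$$

If $a_n\le0$ there is nothing to prove. Otherwise we have $a_k>0$ for all $k\le n$ by (3.2), and then $v_k\ne0$ by (3.4).

Let $k<n$. From (2.6) we have $\|Ce_k\|\le2\|r_k\|$, so that (3.4) yields $\|r_k\|\ge a_k/(4\|v_k\|)$. With $\gamma=\rho/2$ and $t_k=\|w_k\|/\|v_k\|$ we thus obtain from (3.2) and from the triangle inequality, respectively, that

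$$
\begin{aligned}
a_{k+1}&\le a_k\,(1-\gamma t_k)\le a_k\exp(-\gamma t_k),\\
\|v_{k+1}\|&\le\|v_k\|\,(1+t_k)\le\|v_k\|\exp(t_k).
\end{aligned}
$$

Hence the product $a_k\|v_k\|^\gamma$ is nonincreasing for $0\le k\le n$. Using (3.4) once more, we conclude that

$$a_n^{1+\gamma}\le a_n\bigl(2\|v_n\|\|Ce_n\|\bigr)^\gamma\le a_0\bigl(2\|v\|\|Ce_n\|\bigr)^\gamma .$$

Since $a_0\le\|e_0\|^2$ and $\gamma/(1+\gamma)=\theta$, this proves (3.3). $\square$

Theorems 4 and 5 of [4] are parts (a) and (b) of the next result.

**Theorem 5** *Let $T$ be bounded, let (1.1) be solvable, and assume (2.2) with $0<\rho<1/2$. Fix $x_0$ and the parameters $\tau$ and $q$ of Algorithm I, and let $\hat x$ be the solution of (1.1) closest to $x_0$.*

*(a) If $\delta=0$ and $x_0$ does not solve (1.1), then the iteration does not stop, and $x_n\to\hat x$ as $n\to\infty$.*

*(b) For each $\delta>0$ let $y^\delta$ satisfy (2.1). Then the iteration stops after finitely many steps, and its final iterate $x^\delta=x_{n_\delta}$ converges to $\hat x$ as $\delta\to0$.*

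*Proof:* The statements about termination are contained in Corollary 3. In case (a) let $n\to\infty$, and in case (b) take $n=n_\delta$ and let $\delta\to0$. In both cases $r_n\to0$, by Corollary 3 and by the stopping rule, respectively. Thus (2.4) gives

$$\|Ce_n\|\le(1+\rho)(\|r_n\|+\delta)\longrightarrow0. \tag{3.5}$$

Since $e_0$ does not depend on the data, it follows from (3.3) that

$$\limsup\|e_n\|\le\|e_0-C^*v\|\qquad\text{for every } v\in\mathcal Y .$$

By (2.3), the infimum of the right-hand side over $v$ is zero. $\square$

We mention two by-products of this proof. First, it is quantitative. If $\hat x-x_0=C^*v$ for some $v\in\mathcal Y$, then (3.3), (3.5), and the stopping rule give

$$\|\hat x-x^\delta\|\le\|\hat x-x_0\|^{1-\theta}\bigl(2(1+\rho)(1+\tau)\|v\|\,\delta\bigr)^{\theta/2}.$$

The exponent is small, and we do not claim that it is sharp.

Second, equation (2.5b) need not be solved exactly. Theorem 5 remains true for any choice of $\alpha_n>0$ with

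$$2\rho\|r_n\|+(1+\rho)\delta\le\|r_n-Ch_n\|\le\bar q\,\|r_n\|,$$

even if this choice depends discontinuously on the data. In fact, if $q_n$ is redefined as $\|r_n-Ch_n\|/\|r_n\|$, then (2.6) still holds, and no other property of $q_n$ has been used in this section. For $C=T$, a parameter choice of this kind, with a different admissible interval, has been proposed by Boiger, Leitão, and Svaiter [2].

## 4 Summary

Under the closeness assumption (2.2), the convergence of the iteration of Donatelli and Hanke for exact data and its regularizing property for noisy data both follow from the estimate (3.3). This estimate comes from the decrease of the error in a single step, combined with a monotone product of the kind used for greedy algorithms. It concerns one run of the algorithm at a time and refers to the limit $\hat x$ from the outset. The limit therefore need not be constructed, and iterates for different data are never compared.
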